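# Batched Kernelized Bandits: Minimax Regret up to Constants for the Squared Exponential Kernel and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm from $T$ noisy evaluations that are returned in $B$ batches. For the squared exponential (SE) kernel on $[0,1]^d$, the upper and lower regret bounds of Ma, Chen and Scarlett (2026) differ by a dimension-dependent power of $\log T$ and by a polynomial in $B$. We close both gaps, and determine the minimax regret up to a constant factor for every $B$. The upper bound uses fixed batches, and the lower bound allows adaptive batches. For the SE kernel and all $B\le\log_2(\log T/\log\log\log T)-O(1)$, the minimax regret has order
$$T^{1-\eta_B}\left(\frac{(\log T)^d}{(\log\log T)^{d-1}}\right)^{\eta_B},\qquad \eta_B=\frac{2^{B-1}-1}{2^B-1}.$$
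For larger $B$, it is given by an explicit scalar recursion. We deduce that $\log_2\log T+O(1)$ batches cannot match the sequential regret within a constant factor, and we find the second-order term in the number of batches that can. The same theorems cover a general class of kernels, including the rational quadratic and Matérn kernels.

## 1 Introduction

Kernelized bandits model the optimization of an expensive function from noisy evaluations, under the assumption that the function has bounded RKHS norm (Srinivas et al., 2010). Evaluations can often be run in parallel, while waiting for feedback is slow. It is therefore natural to ask how the best achievable regret depends on the number of batches $B$.

Li and Scarlett (2022) showed that their Batched Pure Exploration (BPE) algorithm is optimal up to logarithmic factors with $O(\log\log T)$ batches. Ma, Chen and Scarlett (2026) sharpened this bound, found the leading term of the required number of batches, and proved lower bounds for adaptively chosen batch sizes. These results leave the order of the minimax regret open. For example, with the SE kernel and two batches, the factor multiplying $T^{2/3}$ is $(\log T)^{d/6}$ in their lower bound and $(\log T)^{(d+1)/3}\sqrt{\log|\mathcal X|}$ in their upper bound, where $\mathcal X$ is a finite domain.

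We make three contributions:

- **Upper bounds.** We define a rate $\Phi(T,B)$ and attain expected regret $O(\Phi(T,B))$ with $B$ fixed batches, on finite or continuous domains (Theorem 1). We also give a high-probability bound with no dependence on $|\mathcal X|$.
- **Lower bounds.** We show that every algorithm with $B$ adaptive batches has worst-case expected regret $\Omega(\Phi(T,B))$, with a constant independent of $B$ (Theorem 2).
- **Explicit rates.** We evaluate $\Phi$ and deduce how many batches are needed (Corollary 1). In the example above, the correct factor is $(\log T)^{d/3}(\log\log T)^{-(d-1)/3}$.

### 1.1 Related Work

**Sequential kernelized bandits.** Several algorithms attain regret $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022). Janz et al. (2026) determined the order of $\gamma_T$ in three regimes of spectral decay, which we also use in Proposition 1. For the SE kernel it is $(\log T)^{d+1}/(\log\log T)^d$. The SE lower bound of Scarlett et al. (2017) was improved to $\Omega(\sqrt{T(\log T/\log\log T)^d})$ by Iwazaki (2026) on the sphere and by Ma and Scarlett (2026) on the cube. The latter paper also gives an $O(\sqrt{T\gamma_T})$ upper bound for the SE kernel, and matching bounds for Matérn kernels with $\nu<2$. These sharper results do not describe the dependence on $B$.

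**Batched settings.** Batched bandits with finitely many arms were studied by Perchet et al. (2016) and Gao et al. (2019). The latter compare adaptive batches with a reference schedule and lose a factor of $B^2$. Ma, Chen and Scarlett (2026) adapt this approach to kernels by changing measure to the zero function. We keep both ideas, but replace their averaging over batches by an induction on tail probabilities. Aggressive elimination, and the iterated logarithms that it produces, appear in the work of Agarwal et al. (2017) on arm identification with few rounds.

**Experimental design.** Our designs are regularized volumetric spanners (Hazan and Karnin, 2016), obtained by the determinant exchange argument of Bhaskara et al. (2023). Weighting a design by inverse estimated gaps follows Abe and Long (1999) and Zhu et al. (2022). Our recursive comparison of true and estimated gaps is similar to that of Simchi-Levi and Xu (2022).

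## 2 Problem Setup

### 2.1 Batched Feedback

Let $k$ be a continuous kernel on $[0,1]^d$ with $k(x,x)\le1$, RKHS $\mathcal H$, and features $k_x=k(x,\cdot)$. The unknown function satisfies $\|f\|_k\le\Psi$, and the domain $\mathcal X\subseteq[0,1]^d$ is compact. Querying $x_t\in\mathcal X$ produces $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim N(0,\sigma^2)$.

The batches end at times $0=t_0<t_1<\dots<t_B=T$, and each observation is revealed when its batch ends. With *fixed batches*, all $t_i$ are set in advance. With *adaptive batches*, $t_i$ is chosen after batch $i-1$ is observed. Algorithms may be randomized. We write
$$f^*=\max_{x\in\mathcal X}f(x),\qquad \Delta(x)=f^*-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
The positive constants $c,C$ depend only on $(k,d,\Psi,\sigma)$ and may change between occurrences. We always assume that $T$ exceeds such a constant. Logarithms are natural unless a base is shown.

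### 2.2 Kernels

**Assumption 1.** There are $\alpha\ge0$ and a non-decreasing function $\mathsf D:[1,\infty)\to[1,\infty)$, with $\mathsf D(u^2)\le C\mathsf D(u)$ and $u^\alpha\mathsf D(u)\to\infty$, such that the following hold.

- **(A1)** For every $u\ge1$, some polynomial map $p:\mathbb R^d\to\mathcal H$ of degree at most $m$, where $1\le m^d\le Cu^\alpha\mathsf D(u)$, satisfies $\|k_x-p(x)\|_k\le1/u$ on $[0,1]^d$.
- **(A2)** For every sufficiently large $u$, there are $N\ge cu^\alpha\mathsf D(u)$ functions $h_1,\dots,h_N$ on $[0,1]^d$ with $\|h_j\|_k\le u$, $\max h_j\ge1$, and $\sum_j|h_j(x)|\le C$ for all $x$.

We make this assumption throughout, and define
$$\eta=\frac1{2+\alpha},\qquad \eta_B=\frac{\eta-\eta^B}{1-\eta^B},\qquad D=\mathsf D(T),\qquad L=\log(T^\alpha D).$$

**Proposition 1.** *Let $k$ be stationary with spectral density $S$. Assumption 1 holds in the following cases.*

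1. *If $S(\omega)=\Theta((1+\|\omega\|)^{-2\nu-d})$ with $\nu>0$, it holds with $\alpha=d/\nu$ and $\mathsf D\equiv1$.*
2. *If $S(\omega)\ge ce^{-C\|\omega\|^\beta}$ and $\int_{\|\omega\|>\Omega}S\le Ce^{-c\Omega^\beta}$ with $\beta>0$, it holds with $\alpha=0$. Here $\mathsf D(u)=\Theta((\log u)^{d/\beta})$ for $\beta\le1$, and $\mathsf D(u)=\Theta((\log u/\log\log u)^d)$ for $\beta>1$.*

The proof is in Appendix A.1. The main examples are as follows.

| Kernel | $\eta$ | Order of $D$ | Order of $L$ |
|---|---|---|---|
| Squared exponential | $1/2$ | $(\log T/\log\log T)^d$ | $\log\log T$ |
| Rational quadratic | $1/2$ | $(\log T)^d$ | $\log\log T$ |
| Matérn-$\nu$ | $\nu/(2\nu+d)$ | $1$ | $\log T$ |

### 2.3 Reference Batches

Define
$$K_\epsilon=D\epsilon^{-\alpha},\qquad \epsilon(M)=(D/M)^\eta,\qquad\text{so that}\quad K_{\epsilon(M)}=M\epsilon(M)^2.$$
For $0<t_1\le\dots\le t_i$ and $M>0$, the *tower at $M$* is the sequence
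$$I_0=0,\qquad I_s=\frac{t_s}{M}\,e^{I_{s-1}}\quad(1\le s\le i).\tag{1}$$
Let $\mathsf M(t_1,\dots,t_i)$ be the unique $M$ for which $I_i=L$.

Informally, a bump of height $\epsilon=\epsilon(M)$ has about $K_\epsilon$ possible locations, and $M$ evenly spread queries give one unit of evidence about each. After collecting $I$ units, an algorithm can concentrate on an $e^{-I}$ fraction of the locations. Finding the bump takes about $L$ units.

Given $\Phi\ge DL$, we define the *reference batches* by
$$M_0=D,\qquad T_i=\frac{\Phi}{\epsilon(M_{i-1})},\qquad M_i=\mathsf M(T_1,\dots,T_i).\tag{2}$$
Our rate $\Phi(T,B)$ is the unique $\Phi$ for which $T_B=T$. Appendix A.2 shows that it is well defined.

## 3 Upper Bounds

### 3.1 Existing Results

**Lemma 1** (Ma, Chen and Scarlett, 2026, Theorem 1). *Let $\mathcal X$ be finite, let $k$ be the SE or Matérn kernel, and let $a\in(1/2,1)$. With batch sizes $\lceil T^{1-a^i}\rceil$ truncated at the horizon, BPE satisfies, with probability at least $1-\delta$,*
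$$R_T=O\Big(\sqrt{T\gamma_T\big(\log(|\mathcal X|/\delta)+\log\log\log T\big)}\Big).$$

This schedule has $(1+o(1))\log_{1/a}\log T$ batches. For the Matérn kernel, their theorem also allows $a\in(\eta,1/2]$, with a suitable upper bound in place of $\gamma_T$.

### 3.2 Refinements

**Theorem 1.** *For every compact $\mathcal X\subseteq[0,1]^d$ and every $1\le B\le T$, there is an algorithm with $B$ fixed batches such that*
$$\sup_{\|f\|_k\le\Psi}\mathbb E[R_T]\le C\,\Phi(T,B).$$
*In addition, for every $\delta\in(0,1)$, there is an algorithm with $B$ fixed batches such that, for each $\|f\|_k\le\Psi$, with probability at least $1-\delta$,*
$$R_T\le C\,T^{1-\eta_B}\big(D\,(L+\log(1/\delta))\big)^{\eta_B}.\tag{3}$$

**Remark 1.** When $B\ge\log_{1/\eta}\log T$, we may replace $\eta_B$ by $\eta$ in (3). For the SE kernel, this gives
$$R_T=O\left(\sqrt{T\gamma_T\,\frac{\log\log T+\log(1/\delta)}{\log T}}\right),$$
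where $\gamma_T$ is the information gain of the cube. For constant $\delta$ and a fine grid of polynomial size, this improves Lemma 1 by a factor of $\log T/\sqrt{\log\log T}$. On small domains with much lower information gain, Lemma 1 can still be the better bound.

The proof is in Appendix B.1 and has three parts. First, a volume bound for complex algebraic varieties shows that kernel regression errors behave like $O(K_\epsilon)$ scalar errors, whatever the shape of the active set. Second, in early batches we sample apparently poor points less often instead of eliminating them. This allows a confidence parameter of order $L$, which is only $\log\log T$ for the SE kernel. Third, in late batches we run elimination tournaments that span several batches. Each round is protected from poor points by a recursive call at coarser accuracy.

## 4 Lower Bounds

In this section and the next, $\mathcal X=[0,1]^d$.

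### 4.1 Existing Results

**Lemma 2** (Ma, Chen and Scarlett, 2026, Theorem 2). *With $B$ adaptive batches, the worst-case expected regret is $\Omega(B^{-2}T^{1-\eta_B}(\log T)^{d\eta_B/2})$ for the SE kernel and $\Omega(B^{-(2\eta+1)}T^{1-\eta_B})$ for the Matérn kernel.*

### 4.2 A Matching Bound for Adaptive Batches

**Theorem 2.** *For every $1\le B\le T$, every algorithm with $B$ adaptive batches satisfies*
$$\sup_{\|f\|_k\le\Psi}\mathbb E[R_T]\ge c\,\Phi(T,B).$$

**Remark 2.** Theorems 1 and 2 show that adaptive batch sizes improve the minimax regret by at most a constant factor, uniformly in $B$.

The proof is in Appendix B.2. We show that a randomly placed bump is unlikely to be detected until the tower (1) reaches $L$. An algorithm with small regret must therefore keep its batches short when $f\equiv0$. By induction, each ratio $t_i/T_i$ then has a polynomial tail whose constants do not depend on $i$. This contradicts $t_B=T_B$.

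## 5 Explicit Rates and the Number of Batches

Let $R^*(T,B)$ be the minimax expected regret with either fixed or adaptive batches, and let $\Phi_\infty=T^{1-\eta}D^\eta$.

**Corollary 1.** *Uniformly in $B$, we have $R^*(T,B)=\Theta(\Phi(T,B))$ and $R^*(T,B)\ge c\Phi_\infty$. Moreover:*

1. *If $B\le\log_{1/\eta}(\log T/\log L)-C$, then $R^*(T,B)=\Theta(T^{1-\eta_B}(DL)^{\eta_B})$.*
2. *For fixed $q>0$, the least $B$ with $R^*(T,B)\le\Phi_\infty(\log T)^q$ is $\log_{1/\eta}(\log T/\log\log T)+O(1)$.*
3. *If $B=\log_{1/\eta}\log T+O(1)$, then $R^*(T,B)=\Phi_\infty\exp(\Theta(\sqrt{\log L}))$.*
4. *For every sufficiently large fixed $U$, the least $B$ with $R^*(T,B)\le U\Phi_\infty$ is*
$$\log_{1/\eta}\log T+(1+o(1))\log_{1/\eta}\log L.$$

**Remark 3.** Part 2 sharpens the batch count of Ma, Chen and Scarlett (2026) from a multiplicative $1+o(1)$ to an additive constant. Parts 3 and 4 show that optimality within a constant factor requires more batches. For the SE kernel, it requires $\log_2\log T+(1+o(1))\log_2\log\log\log T$.

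The proof is in Appendix B.3.

## 6 Conclusion

We have determined the minimax regret of batched kernelized bandits up to constants, for every number of batches and for a class of kernels that includes the SE kernel. We have not addressed computational efficiency, and our lower bound concerns expected regret. A matching lower bound that holds with constant probability for adaptive batches remains open.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.
- Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Camilleri, R., Katz-Samuels, J. and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
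- Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Hazan, E. and Karnin, Z. (2016). Volumetric spanners: An efficient exploration basis for learning. *JMLR*.
- Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.
- Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, C., Chen, K. and Scarlett, J. (2026). Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
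- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Valko, M., Korda, N., Munos, R., Flaounas, I. and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Zhu, Y., Foster, D., Langford, J. and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.

## Appendix A: Kernels and Reference Batches

The conditions on $\mathsf D$ imply that $\mathsf D(u)\le C(1+\log u)^C$ and $\mathsf D(uv)\le C\mathsf D(u)\mathsf D(v)\le Cv\mathsf D(u)$. They also imply that $L\to\infty$ and $L=O(\log T)$. If $u$ is at least a fixed positive power of $T$, then $\mathsf D(u)\ge cD$ and $\log(u^\alpha\mathsf D(u))\ge cL$. We use these facts without further mention.

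### A.1 Proof of Proposition 1

**Proof of (A1).** Identify $k_x$ with $\omega\mapsto e^{\mathrm i\omega\cdot x}$ in $L^2(S)$, viewed as a real Hilbert space. Let $p(x)$ be the orthogonal projection onto $\mathcal H$ of
$$\omega\mapsto\mathbf 1\{\|\omega\|\le\Omega\}\sum_{n\le m}(\mathrm i\omega\cdot x)^n/n!.$$
For $m\ge e\sqrt d\,\Omega$, the error on the cube is at most $(e\sqrt d\,\Omega/m)^m+(\int_{\|\omega\|>\Omega}S)^{1/2}$.

It suffices to treat large $u$. In case 1, take $\Omega=Cu^{1/\nu}$ and $m=\lceil C\Omega\rceil$. In case 2, take $\Omega=C(\log u)^{1/\beta}$, with $m=\lceil C\Omega\rceil$ if $\beta\le1$ and $m=\lceil C\log u/\log\log u\rceil$ if $\beta>1$.

**Proof of (A2).** Write $\operatorname{sinc}t=(\sin t)/t$. For $n\in\mathbb Z^d\cap[0,m/2]^d$, let
$$F_n(x)=\prod_{j=1}^d\operatorname{sinc}^2(\pi(mx_j-n_j)).$$
There are at least $(m/2)^d$ such functions, with $F_n(n/m)=1$ and $\sum_nF_n\le1$. Each is the Fourier transform of a measure of total variation one on $[-2\pi m,2\pi m]^d$.

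The standard bound $\|F\|_k^2\le C\int|\widehat F|^2/S$ and Plancherel's identity give $\|F_n\|_k\le Cm^\nu$ in case 1 and $\|F_n\|_k\le Ce^{Cm^\beta}$ in case 2. Taking $m=\lfloor cu^{1/\nu}\rfloor$ or $m=\lfloor c(\log u)^{1/\beta}\rfloor$ proves the claim, except when $\beta>1$.

For $\beta>1$, note that the degree-$q$ Taylor coefficients of $F_n$ at zero have absolute sum at most $(2\pi dm)^q/q!$. Hence a Taylor polynomial $P_n$ of degree $O(m)$ approximates $F_n$ on the cube within $(m+1)^{-d}/2$, and its coefficients have absolute sum at most $e^{Cm}$.

The map $\phi(x)=(m\sin(x_j/m))_{j\le d}$ sends the cube into itself, and its image contains $[0,1/2]^d$. Define
$$h_n(x)=2^{d+1}P_n(\phi(x))\prod_{j=1}^d\operatorname{sinc}x_j.$$
Then $\max h_n\ge1$ and $\sum_n|h_n|\le2^{d+2}$ on the cube. The function $P_n\circ\phi$ is a combination of complex exponentials with frequencies of norm at most $C$ and coefficients of absolute sum at most $(em)^{Cm}$. Since $S$ is bounded below on bounded sets, $\|h_n\|_k\le C(em)^{Cm}$. Take $m=\lfloor c\log u/\log\log u\rfloor$. ∎

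The Matérn kernel belongs to case 1, and the SE kernel to case 2 with $\beta=2$. The rational quadratic spectral density is a mixture of $N(0,GI)$ densities with $G$ gamma distributed. Restricting to $G\in[\|\omega\|+1,\|\omega\|+2]$ for the lower bound, and splitting at $G=\Omega$ for the tail, gives case 2 with $\beta=1$.

### A.2 Properties of the Reference Batches

**Lemma 3.** *In (1), write $\tau_s=t_s/M$. The sequence $I_s$ is non-decreasing, and $t_i/L\le\mathsf M(t_1,\dots,t_i)\le et_i$. If $r$ is the first index with $I_r\ge4$, then*
$$\tau_s<4\ \ (s<r),\qquad \tau_s>1/e\ \ (s\ge r),\qquad I_r\le e^4\tau_r,\qquad I_{s+1}\ge2I_s\ \ (s\ge r).$$

*Proof.* Monotonicity follows by induction. We have $I_s\ge\tau_s$, and $\tau_s\le1/e$ implies $I_1,\dots,I_s\le1$. These facts give the bounds on $\mathsf M$ and $\tau_s$. The last two claims follow from $I_{r-1}<4$ and from $e^{I-1}\ge2I$ for $I\ge4$. ∎

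Since $M_1=\Phi/L\ge M_0$, induction shows that $T_i$ and $M_i$ in (2) are non-decreasing in $i$. Define
$$W=(\Phi D^{-\eta})^{1/(1-\eta)},\qquad \chi_i=2+\log(W/M_i).$$
Then $\chi_i$ is non-increasing and $T_i=W^{1-\eta}M_{i-1}^\eta$. Consequently,
$$\chi_i=\eta\chi_{s-1}+2(1-\eta)+\log(T_s/M_i)\qquad(1\le s\le i),\tag{4}$$
$$(1-\eta)(\chi_{i-1}-2)=\log(T_i/M_{i-1}).\tag{5}$$
As $\eta\le1/2$ and $T_i/M_i\ge1/e$, equation (4) gives $\chi_i\ge\eta^i\chi_0>0$. In particular, $T_i\le eW$.

The quantity $T_B$ is continuous and strictly increasing in $\Phi$. It is at most $eDL^2<T$ when $\Phi=DL$, and at least $T$ when $\Phi=T$. Thus $\Phi(T,B)$ is well defined. From now on, $\Phi=\Phi(T,B)$. We then have $T/e\le W\le T^2$, and so
$$\chi_0=\Theta(\log T),\qquad \chi_i\ge c\eta^i\log T,\qquad T^{1/3}\le M_i\le eT\quad(1\le i\le B).\tag{6}$$

Let $r(i)$ be the index $r$ of Lemma 3 for the tower of $T_1,\dots,T_i$ at $M_i$. Let $i_0\le B$ be the largest index such that $r(i)=i$ for all $1\le i\le i_0$.

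**Lemma 4.** *The following hold.*

1. *If $r(i)\le s\le i$, then $\chi_{s-1}\le\chi_i/\eta$.*
2. *If $1\le i\le i_0$, then $M_i\le e^4T_i/L$ and $(M_i/D)^{(1-\eta)/(1-\eta^i)}\le e^4\Phi/(DL)$.*
3. *If $i_0<B$, then $\chi_{i_0}\le C\log L$.*
4. *If $i>i_0$, then $\chi_i\le CT_i/M_i$.*

*Proof.* Part 1 follows from (4) and Lemma 3. If $r(i)=i$, then $L\le e^4T_i/M_i$, so
$$M_i/D\le\frac{e^4\Phi}{DL}(M_{i-1}/D)^\eta.$$
Iterating proves part 2.

For part 3, let $i=i_0+1$. Since $r(i)<i$, Lemma 3 gives $M_{i-1}\ge T_{i-1}/L\ge M_i/(eL)\ge T_i/(eL^2)$. Now apply (5).

If $r(i)=i$, part 4 follows from part 3. Otherwise, let $r=r(i)$, $\tau_s=T_s/M_i$, and $\Lambda=e\tau_i\exp(e^4\tau_i)$. Let $I_s$ and $I'_s$ be the towers at $M_i$ and $M_i/\Lambda$. For $s\ge r$,
$$\Lambda\tau_s\ge\Lambda/e\ge\max\{I_{r+1},\tau_i\}.$$
Hence $I'_r\ge I_{r+1}$, and inductively $I'_s\ge I_{s+1}$ for $r\le s<i$. Thus $I'_{i-1}\ge L$, which means $M_{i-1}\ge M_i/\Lambda$. By (5), $\chi_i\le\chi_{i-1}\le2+2\log(\tau_i\Lambda)\le C\tau_i$. ∎

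## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1 (Upper Bounds)

We may assume that $\mathcal X$ is finite. Indeed, restricting to points whose features form a $1/T$-net adds at most $\Psi$ to the regret, and no bound below depends on $|\mathcal X|$.

#### B.1.1 Definitions and Auxiliary Lemmas

We use the following classical result of Lelong and Stoll (see Chirka, 1989). If $V\subset\mathbb C^n$ is an algebraic variety of pure dimension $d$, then for every $v\in V$ and $r>0$,
$$\frac{\pi^dr^{2d}}{d!}\le\operatorname{vol}_{2d}\{v'\in V:\|v'-v\|<r\}\le\deg(V)\,\frac{\pi^dr^{2d}}{d!}.\tag{7}$$

**Lemma 5.** *Let $p$ be a polynomial map of degree at most $m$, where $m\ge1$, from $\mathbb R^d$ to a Hilbert space. Any $\rho$-separated set of values of $p$ with norms at most $2$ has size at most $m^d(1+8/\rho)^{2d}$.*

*Proof.* Identify the span of the coefficients with $\mathbb R^n$. For $t>0$, the graph $V=\{(tx,p(x)):x\in\mathbb C^d\}$ has pure dimension $d$. Its degree is at most $m^d$ by Bézout's theorem.

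Lift the separated points to $V$. The open balls of radius $\rho/2$ around the lifts are disjoint. As $t\to0$, they all lie in a ball of radius $4+\rho/2+o(1)$ around one lift. Comparing volumes using (7) proves the claim. ∎

For $\lambda\ge1$, call a nonnegative random variable $X$ *$\lambda$-tame* if
$$\mathbb P(X>C_0+u)\le e^{-\lambda u^2/(2\sigma^2)}\qquad\text{for all }u\ge0,$$
where the constant $C_0\ge\sigma$ is fixed by the next lemma. The absolute value of a centered Gaussian of variance at most $\sigma^2/\lambda$ is $\lambda$-tame. Integrating the tail shows that, for every $q\ge1$, there is a constant $C(q)$ such that all $\lambda$-tame variables satisfy
$$\mathbb E(X-C(q))_+\le e^{-q\lambda},\qquad \mathbb E(X^2-C(q))_+\le e^{-q\lambda}.\tag{8}$$

**Lemma 6.** *Let $\epsilon\in[1/T,1]$. There is an integer $n_\epsilon\in[K_\epsilon,CK_\epsilon]$ with the following property. For every $w:\mathcal X\to[0,1]$ and $\lambda\ge1$, there are a set $S\subseteq\operatorname{supp}w$ with $|S|\le n_\epsilon$ and an estimate $\hat f$, based on $\lceil\lambda w(x)/\epsilon^2\rceil$ queries at each $x\in S$, such that:*

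1. *If $\lambda\ge L$, then $\max_x\sqrt{w(x)}\,|\hat f(x)-f(x)|/\epsilon$ is $\lambda$-tame.*
2. *If $w=\mathbf 1_A$ and $\rho\in(0,1]$, then $A$ has a partition into at most $CK_\epsilon\rho^{-b}$ cells, where $b=2\alpha+2d+4$. The partition does not depend on $f$ or the noise. For each cell $Q$, the variable $\zeta_Q=\max_Q|\hat f-f|/\epsilon$ is $\lambda$-tame, and $\mathbb E\operatorname{osc}_Q(\hat f-f)\le\rho\epsilon$.*

Here $\operatorname{osc}_Q$ is the maximum over $Q$ minus the minimum. We call this experiment $\mathrm{Reg}(w,\epsilon,\lambda)$. To *pad it with $z$* means to add queries at $z$ until there are exactly $n_\epsilon\lceil\lambda/\epsilon^2\rceil$ queries.

*Proof.* **Design.** Put $\varphi_x=\sqrt{w(x)}\,k_x/\epsilon$. By (A1), all $\varphi_x$ lie within $1/2$ of a subspace of dimension $n_0\le CK_\epsilon$ that does not depend on $w$. Set $n_\epsilon=\max\{4n_0,\lceil K_\epsilon\rceil\}$.

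Among subsets $S\subseteq\operatorname{supp}w$ of size $\min\{n_\epsilon,|\operatorname{supp}w|\}$, choose one maximizing the determinant of $\Sigma=\mathrm{Id}+\sum_{x\in S}\varphi_x\otimes\varphi_x$. Let $\psi_x=\Sigma^{-1/2}\varphi_x$. We claim that $\|\psi_x\|\le1$ for all $x$.

This is clear if $x\in S$ or $w(x)=0$. Otherwise $|S|=n_\epsilon$. As in Janz et al. (2026, Theorem 1), we bound $\mathrm{Id}-\Sigma^{-1}$ by $\mathrm{Id}$ on the subspace and by $\Sigma-\mathrm{Id}$ on its orthogonal complement. This gives
$$\sum_{x'\in S}\|\psi_{x'}\|^2=\operatorname{tr}(\mathrm{Id}-\Sigma^{-1})\le n_0+n_\epsilon/4\le n_\epsilon/2.$$
So some $x'\in S$ has $\|\psi_{x'}\|^2\le1/2$. Replacing $x'$ by $x$ multiplies the determinant by
$$(1+\|\psi_x\|^2)(1-\|\psi_{x'}\|^2)+\langle\psi_x,\psi_{x'}\rangle^2.$$
This factor is at most one, which proves the claim.

**Estimate.** Let $\bar y_x$ be the sample mean at $x$, and set $\hat f=\epsilon^{-1}\Sigma^{-1}\sum_{x\in S}\sqrt{w(x)}\,\bar y_x\varphi_x$. Then
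$$\sqrt{w(x)}\,(\hat f(x)-f(x))=\epsilon\langle\psi_x,\,G-\Sigma^{-1/2}f\rangle,\tag{9}$$
where $G$ is a centered Gaussian vector with covariance at most $(\sigma^2/\lambda)\mathrm{Id}$, and $\|\Sigma^{-1/2}f\|\le\Psi$.

**Entropy.** For $\rho\le1$, apply (A1) with $u=4/(\epsilon\rho)$, so that $m^d\le CK_\epsilon\rho^{-\alpha-1}$. If $w=\mathbf 1_A$, the polynomial $\epsilon^{-1}\Sigma^{-1/2}p(x)$ approximates $\psi_x$ within $\rho/4$ on $A$. By Lemma 5, every $\rho$-separated subset of $\{\psi_x:x\in A\}$ has size at most $CK_\epsilon\rho^{-b}$.

For general $w$, treat $\sqrt{w(x)}$ as an additional polynomial variable. Lemma 5 in dimension $d+1$ then gives the bound $CK_\epsilon^2\rho^{-b}$. Since $\log K_\epsilon\le L$, Dudley's entropy bound gives $\mathbb E\max_x|\langle\psi_x,G\rangle|\le C\sqrt{L/\lambda}$. Part 1 follows from (9) and Gaussian concentration.

**Partition.** Let $w=\mathbf 1_A$ and fix an integer $j_0\ge0$. For each $j\ge j_0$, take a maximal $2^{-j}$-separated subset of $\{\psi_x:x\in A\}$. Link every point at level $j+1$ to a nearest point at level $j$. For large $j$ the subset is the whole set, so grouping by ancestors gives nested partitions of $A$. Level $j$ has at most $CK_\epsilon2^{bj}$ blocks, each of $\psi$-diameter at most $2^{2-j}$.

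Order $A$ so that every block is an interval. For each level-$j$ block, put mass $2^{-(b+1)(j-j_0)}$ on its first point. The total mass is at most $CK_\epsilon2^{bj_0}$, and each point has mass at most two. Cut each level-$j_0$ block into consecutive cells, closing a cell as soon as its mass reaches one. This produces at most $CK_\epsilon2^{bj_0}$ cells, each of mass at most three.

A cell therefore meets at most $1+3\cdot2^{(b+1)(j-j_0)}$ blocks of level $j$. By (9) and Dudley's bound,
$$\mathbb E\operatorname{osc}_Q(\hat f-f)\le C\epsilon\sum_{j\ge j_0}2^{-j}\sqrt{1+j-j_0}\le C\epsilon2^{-j_0}.$$
Choose the least $j_0$ for which the last expression is at most $\rho\epsilon$. Then also $\mathbb E\zeta_Q\le C$, and Gaussian concentration completes part 2. ∎

An *$i$-batch procedure* makes queries in $i$ batches of deterministic, possibly zero, lengths. We do not limit their total length. Its *cost* is the worst-case expected sum of $\Delta$ over its queries. Several procedures can run in parallel on separate queries, and the resulting cost is at most the sum of their costs.

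**Definition 1.** Let $\kappa\le\epsilon$. A random triple $(z,v,A)$, with $z\in A\subseteq\mathcal X$ and $v\in\mathbb R$, is an *$(\epsilon,\kappa)$-certificate* if, for every $\|f\|_k\le\Psi$,
$$\mathbb E(v-f(z))_+\le\kappa,\qquad \mathbb E\min_A\Delta\le\kappa,\tag{10}$$
$$\mathbb E(f^*-v)_+\le C_*\epsilon,\qquad \mathbb E\max_{S\subseteq A,\,|S|\le n}\sum_{x\in S}\Delta(x)\le C_*n\epsilon\quad\text{for all }n\ge K_\epsilon.\tag{11}$$

Here $C_*$ is a sufficiently large constant. Every certificate has $\mathbb E\Delta(z)\le(C_*+1)\epsilon$. If $\epsilon\ge1$, then $(z,-\Psi,\mathcal X)$ is a certificate for any $z$, at no cost.

#### B.1.2 Soft Elimination

**Lemma 7.** *Let $i\ge1$, $\epsilon\in[1/T,1]$, $\lambda\ge L$, and $\Gamma=\epsilon^{-\frac{1-\eta}{\eta(1-\eta^i)}}$. Some $i$-batch procedure returns an $(\epsilon,\epsilon e^{-\lambda})$-certificate at cost at most $C\lambda D\Gamma$. With probability at least $1-e^{-\lambda}$, its regret is at most $C\lambda D\Gamma$ and $\Delta(z)\le C\epsilon$.*

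*Proof.* **Procedure.** For $0\le s\le i$, set
$$\epsilon_s=\min\{1,\ 2^{i-s}\Gamma^{-\eta(1-\eta^s)/(1-\eta)}\}.$$
This sequence is non-increasing from $\epsilon_0=1$ to $\epsilon_i=\epsilon$. Since $1/\eta\ge2$,
$$\epsilon_{s-1}\epsilon_s^{-1/\eta}\le2^{1-(i-s)}\Gamma\qquad\text{whenever }\epsilon_s<1.\tag{12}$$
We maintain an estimate $\hat f_s$, a maximizer $z_s$ of $\hat f_s$, and the function $g_s=\epsilon_s+\hat f_s(z_s)-\hat f_s$. While $\epsilon_s=1$, we make no queries and set $\hat f_s=0$. Otherwise, batch $s$ runs $\mathrm{Reg}(\epsilon_{s-1}/g_{s-1},\epsilon_s,\lambda)$, padded with $z_{s-1}$, to obtain $\hat f_s$.

**Accuracy.** Let $\zeta_s$ be the variable in Lemma 6(1) for batch $s$. Set $Y_s=\Psi$ while $\epsilon_s=1$, and $Y_s=\zeta_s^2+\frac14+\frac12Y_{s-1}$ afterwards. We claim that
$$|\hat f_s-f|\le\Delta/2+Y_s\epsilon_s.\tag{13}$$
This holds while $\epsilon_s=1$. It implies $|\max\hat f_s-f^*|\le Y_s\epsilon_s$, and hence
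$$\Delta/2-2Y_s\epsilon_s\le g_s-\epsilon_s\le3\Delta/2+2Y_s\epsilon_s.\tag{14}$$
Using (14) at $s-1$ and $\epsilon_s\le\epsilon_{s-1}$, we obtain
$$|\hat f_s-f|\le\zeta_s\epsilon_s\sqrt{\frac{g_{s-1}}{\epsilon_{s-1}}}\le\zeta_s^2\epsilon_s+\frac{\epsilon_sg_{s-1}}{4\epsilon_{s-1}}\le\frac38\Delta+Y_s\epsilon_s.$$
This proves (13) by induction. By (8) with $q=2$ and the recursion for $Y_s$, there is a constant $C_1$ such that
$$\mathbb E(Y_s-C_1)_+\le2e^{-2\lambda}\qquad\text{for all }s.\tag{15}$$

**Cost.** By (14), the weight $w=\epsilon_{s-1}/g_{s-1}$ satisfies $w\Delta\le(2+4Y_{s-1})\epsilon_{s-1}$. Also, $\Delta(z_s)\le4Y_s\epsilon_s$ for all $s$. Rounding the sample sizes adds at most $2\Psi n_{\epsilon_s}$ to the regret. The regret of a nonempty batch $s$ is therefore at most
$$C\lambda D\epsilon_s^{-1/\eta}\epsilon_{s-1}(1+Y_{s-1})\le C\lambda D\Gamma\,2^{s-i}(1+Y_{s-1}),$$
by (12). The cost bound follows from (15). The probability statement follows by applying Markov's inequality to $(Y_i-C_1)_++\sum_s2^{s-i}(Y_{s-1}-C_1)_+$, whose mean is at most $6e^{-2\lambda}\le e^{-\lambda}$.

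**Certificate.** Return
$$z=z_i,\qquad v=\hat f_i(z)-3C_1\epsilon,\qquad A=\{x:g_i(x)\le(3+2C_1)\epsilon\}.$$
By (13), $v-f(z)\le3\epsilon(Y_i-C_1)$. If $Y_i\le C_1+1$, then $A$ contains a maximizer of $f$. Otherwise, $\min_A\Delta\le\Delta(z)\le4(C_1+1)(Y_i-C_1)\epsilon$. Both expectations in (10) are thus at most $C\epsilon e^{-2\lambda}\le\epsilon e^{-\lambda}$.

Finally, $f^*-v$ and $\max_A\Delta$ are at most $C(1+Y_i)\epsilon$, which gives (11). ∎

#### B.1.3 Recursive Tournaments

Let $\overline W=e^2W$ and $\kappa(M)=\epsilon(\overline W)M/\overline W$.

**Lemma 8.** *There is a constant $C_{**}$ with the following property. Let $0\le i\le B$ satisfy $\chi_i\le L$, let $\theta\in(0,1]$, and put $M=\theta M_i$. Some $i$-batch procedure returns an $(\epsilon(M),\kappa(M))$-certificate at cost at most $C_{**}\Phi\theta^{\eta/2}$.*

*Proof.* We use induction on $i$. Write $\epsilon=\epsilon(M)$, $\kappa=\kappa(M)$, and $\ell=1+\log(1/\theta)$. Since $\epsilon/\kappa=(\overline W/M)^{1+\eta}$,
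$$0\le\log(\epsilon/\kappa)\le2(\chi_i+\log(1/\theta))\le2\ell L.\tag{16}$$
The case $\epsilon\ge1$, which includes $i=0$, is trivial. Otherwise $\epsilon\in[1/T,1]$ by (6).

If $i\le i_0$, apply Lemma 7 with $\lambda=2\ell L$. By Lemma 4(2), the cost is at most $C\ell\theta^{1/2}\Phi\le C\theta^{\eta/2}\Phi$.

Now suppose that $i>i_0$. Let $I_s$ be the reference tower at $M_i$, and write $\tau_s=T_s/M_i$ and $r=r(i)$.

**Step 1: Recursive calls.** Put $\beta_r=\beta_i=1$, and $\beta_s=e^{-I_{s-1}}$ for $r<s<i$. By Lemma 3, we can fix a constant $c_1>0$ such that $\sum_{s=r}^i(c_1\beta_s)^{\eta/2}\le1/4$. Let $\theta_s=c_1\beta_s\theta$.

For $r\le s\le i$, Lemma 4 gives $\chi_{s-1}\le C\log L\le L$. We may therefore run, in parallel, the procedures for all pairs $(s-1,\theta_s)$. Their total cost is at most $C_{**}\Phi\theta^{\eta/2}/4$. Before batch $s$, they provide an $(\epsilon'_s,\kappa_s)$-certificate $(z_s,v_s,A_s)$. By (2) and the linearity of $\kappa(\cdot)$,
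$$\epsilon'_s=\theta_s^{-\eta}\Phi/T_s\ge\epsilon,\qquad \sum_{s=r}^i\kappa_s\le\kappa/4.\tag{17}$$

**Step 2: The tournament.** Let $K=K_{\epsilon(M_i)}$. Then $K\ge K_\epsilon$, $K/\epsilon^2=\theta^{2\eta}M_i$, and $cL\le\log K\le L$.

For $r<s\le i$, set $N_s=\lceil Ke^{-3I_{s-1}}\rceil$. Since $e^{I_{s-1}}=I_s/\tau_s\le eL$ and $K\ge(eL)^3$, we have $N_s\le2Ke^{-3I_{s-1}}$.

In each batch $s=r,\dots,i$, we form a list of points with estimated values.

- In batch $r$, run $\mathrm{Reg}(\mathbf 1_{A_r},\epsilon,\ell I_r)$, padded with $z_r$, and take the partition with $\rho=1$. The list consists of a maximizer of the estimate in each cell.
- In batch $s>r$, keep the $N_s$ entries of the previous list with the highest estimates, or all entries if there are fewer. Replace every kept entry whose estimate is below $v_s$ by $z_s$, and add copies of $z_s$ to reach length $N_s$. Query each entry $\lceil\ell I_se^{I_{s-1}}/\epsilon^2\rceil$ times, and use the sample mean as its new estimate.

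In batch $r$, define the *error* of an entry as the largest absolute estimation error in its cell. In later batches, it is the absolute error of the sample mean. Let $\epsilon_r=\epsilon$, and $\epsilon_s=\epsilon e^{-I_{s-1}/2}$ for $s>r$. Then $\sum_s\epsilon_s\le C\epsilon$. Conditionally on the earlier batches, batch $s$ has at most $CK$ entries, and each error divided by $\epsilon_s$ is $\ell I_s$-tame.

For $s<i$, let $X_s$ be the largest sum of at most $N_{s+1}$ errors in batch $s$, divided by $N_{s+1}$. If the errors are $e_j$, then $X_s\le u+N_{s+1}^{-1}\sum_j(e_j-u)_+$ for every $u\ge0$. Since $K/N_{s+1}\le e^{3I_s}$, equation (8) gives
$$\mathbb EX_s\le C\epsilon_s.\tag{18}$$

Let $m_r=\max_{A_r}f$. For $s>r$, let $m_s$ be the largest value of $f$ on list $s$. Call an entry attaining $m_s$ the *leader*. In batch $r$, the leader is instead the entry of a cell containing a maximizer over $A_r$. Given $f$, the leader's index is determined before the batch, so its error $e_s^\circ$ has mean at most $C\epsilon_s$. Its estimate is at least $m_s-e_s^\circ$, and its true value is at least $m_s-2e_s^\circ$.

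If the leader is not kept, then the kept entry with the smallest error has an estimate at least as high and an error at most $X_s$. In either case, some kept entry has estimate at least $m_s-e_s^\circ$ and true value at least $m_s-2e_s^\circ-X_s$. If this entry is replaced, then $v_{s+1}>m_s-e_s^\circ$. Therefore,
$$m_s-m_{s+1}\le2e_s^\circ+X_s+(v_{s+1}-f(z_{s+1}))_+.$$
Summing and using (10), (17) and (18), we obtain $\mathbb E(f^*-m_i)\le C\epsilon$.

Let $X$ be the largest error in batch $i$. Since $I_i=L$, equation (8) with $q=4$ and (16) give a constant $C_2$ such that
$$\mathbb E(X-C_2\epsilon)_+\le CK\epsilon e^{-4\ell L}\le\kappa/4.$$
Let $z$ be the final entry with the highest estimate, and let $v$ be this estimate minus $C_2\epsilon$. Then $v-f(z)\le X-C_2\epsilon$ and $v\ge m_i-X-C_2\epsilon$. Hence
$$\mathbb E(v-f(z))_+\le\kappa/4,\qquad \mathbb E(f^*-v)_+\le C\epsilon.\tag{19}$$

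**Step 3: The active set.** Put $\lambda_0=1+\log(\epsilon/\kappa)$. By (16) and Lemma 4(4), $\lambda_0\le C\ell\tau_i$.

In batch $i$, also run $\mathrm{Reg}(\mathbf 1_{A_i},\epsilon,\lambda_0)$, padded with $z_i$, to obtain $\hat f$. Take the partition with $\rho=\kappa/(4\epsilon)$, which has at most $K_\epsilon e^{C\lambda_0}$ cells. By (8), there is a constant $C_3$ such that, conditionally on the earlier batches,
$$\mathbb E(\zeta_Q-C_3)_+\le\rho\quad\text{for every }Q,\qquad \sum_Q\mathbb E(\zeta_Q-C_3)_+\le K_\epsilon.\tag{20}$$
Let $x_Q$ maximize $\hat f$ over $Q$, and define
$$A=\{z\}\cup\{x_Q:\hat f(x_Q)\ge v-C_3\epsilon\}.$$

Let $x^\circ$ maximize $f$ over $A_i$, and let $Q$ be its cell. We have $f(x_Q)\ge f(x^\circ)-\operatorname{osc}_Q(\hat f-f)$. If $x_Q\notin A$, then $v>f(x^\circ)-\epsilon(\zeta_Q-C_3)$. In both cases,
$$\min_A\Delta\le\min_{A_i}\Delta+\operatorname{osc}_Q(\hat f-f)+\epsilon(\zeta_Q-C_3)_++(v-f(z))_+.$$
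Each term on the right has mean at most $\kappa/4$. Together with (19), this proves (10).

For every cell $Q$ whose maximizer passes the threshold,
$$\Delta(x_Q)\le(f^*-v)_++2C_3\epsilon+\epsilon(\zeta_Q-C_3)_+.$$
Also, $\mathbb E\Delta(z)\le C\epsilon$ by (19). Summing over at most $n$ points, with $n\ge K_\epsilon$, and using (19) and (20) proves (11). Steps 2 and 3 used only property (10) of the recursive certificates. Their constants thus do not depend on $C_*$, and one choice of $C_*$ works for all $i$.

**Step 4: Cost.** We have $I_r\le e^4\tau_r$, $\lambda_0\le C\ell\tau_i$, and $N_sI_se^{I_{s-1}}\le2K\tau_se^{-I_{s-1}}$. So the number of queries made by Steps 2 and 3 in batch $s$ is at most
$$C\ell\beta_s\tau_sK/\epsilon^2=C\ell\theta^{2\eta}\beta_sT_s.$$
Their average gap has mean at most $C\epsilon'_s$. For the regressions, this follows from (11), because $n_\epsilon\ge K_\epsilon\ge K_{\epsilon'_s}$. For a list with $s>r$, the average gap is at most $\Delta(z_s)+(f^*-v_s)_++X_{s-1}$, and we use (11) and (18).

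By (17), the total cost is at most
$$\frac{C_{**}}4\Phi\theta^{\eta/2}+C\ell\theta^\eta\Phi\sum_{s=r}^i\beta_s^{1-\eta}\le\Big(\frac{C_{**}}4+C\Big)\Phi\theta^{\eta/2}.$$
The last constant $C$ does not depend on $C_{**}$, so a sufficiently large $C_{**}$ closes the induction. ∎

#### B.1.4 Completion of the Proof of Theorem 1

For $B=1$, both claims follow from $R_T\le2\Psi T$. Otherwise let $i=B-1$. If $i\le i_0$, use Lemma 7 with $\epsilon=\epsilon(M_i)$ and $\lambda=L$, together with Lemma 4(2). If $i>i_0$, then $\chi_i\le L$ by Lemma 4(3), and we use Lemma 8 with $\theta=1$. In both cases we obtain, at cost at most $C\Phi$, a point $z$ with
$$\mathbb E\Delta(z)\le C\epsilon(M_{B-1})=C\Phi/T.$$

Append a batch of $T$ queries at $z$, and stop the whole run after its first $T$ queries. Stopping cannot increase the regret, since gaps are nonnegative. The resulting batch lengths are deterministic. If fewer than $B$ batches are nonempty, split some of them and ignore the extra feedback. This proves the first claim.

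For (3), put $\lambda=L+\log(1/\delta)$. The bound is trivial if $\lambda D\ge T$. Otherwise apply Lemma 7 with $i=B-1$ and $\epsilon=(\lambda D/T)^{\eta_B}$, for which $\lambda D\Gamma=T\epsilon$, and finish in the same way. ∎

### B.2 Proof of Theorem 2 (Lower Bounds)

Fix an algorithm, and let $\overline R$ be its worst-case expected regret. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when $f\equiv0$. Let $\mathcal F_t$ be generated by the algorithm's random seed and $y_1,\dots,y_t$, whether revealed or not. The endpoint and the queries of batch $s$ are $\mathcal F_{t_{s-1}}$-measurable.

#### B.2.1 Change of Measure

**Lemma 9.** *Let $1\le i<B$, $M\ge T^{1/3}$, and $h>0$. Define $E=\{\mathsf M(t_1,\dots,t_i)\le M,\ t_{i+1}\ge h\}$ and $p=\mathbb P_0(E)$. Then $\overline R\ge c\,p^{3/2}h\,\epsilon(M)$.*

*Proof.* Assume $p>0$. Let $\mu=c_2p$, where $c_2\le1$ is a small constant chosen at the end, and let $\epsilon=\epsilon(M/\mu)=\mu^\eta\epsilon(M)$. Apply (A2) with $u=\Psi/\epsilon$, and put $f_j=\epsilon h_j$. Then $\|f_j\|_k\le\Psi$, $\max f_j\ge\epsilon$, and
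$$\sum_j|f_j(x)|\le C\epsilon,\qquad \frac{\epsilon^2}N\le\frac{C\mu}M,\qquad \frac1N\sum_jf_j(x)^2\le\frac{C\mu}M,\qquad N\ge e^{4c_3L},\tag{21}$$
for a constant $c_3\in(0,1/2]$. None of these constants depends on $c_2$.

Let $\mathbb P_j$ be the law under $f_j$, and let $Z_j(t)$ be its likelihood ratio with respect to $\mathbb P_0$ on $\mathcal F_t$. Under $\mathbb P_0$, these are martingales. The conditional covariance of their increments at time $t$ is
$$Z_j(t-1)Z_{j'}(t-1)\big(e^{f_j(x_t)f_{j'}(x_t)/\sigma^2}-1\big)\le CZ_j(t-1)Z_{j'}(t-1)|f_j(x_t)f_{j'}(x_t)|.\tag{22}$$

Let $I_s$ be the tower of the algorithm's endpoints at $M$. It is known before batch $s$ begins. Let $\iota$ be the largest $s\in\{0,\dots,i\}$ with $I_s\le L$. Then $t_\iota$ is a stopping time, $t_\iota\le LM$, and $\iota=i$ on $E$.

Define barriers by $b_s=1$ if $I_s<4$, and $b_s=1+c_3I_s$ otherwise. We say that $j$ *exits* at the first time $t\le t_\iota$ at which $\log Z_j(t)$ exceeds the barrier of the current batch. Let $\overline Z_j$ be the value of $Z_j$ at its exit, or at $t_\iota$ if there is no exit.

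**Step 1: Exits are rare.** We show that
$$\frac1N\sum_j\mathbb P_j(j\text{ exits})\le C\mu.\tag{23}$$
The batches $s\le\iota$ with $I_s<4$ end at a stopping time of at most $4M$. Let $Z'_j$ be $Z_j$ stopped at this time or at an earlier exit. Since $z\le(z-1)^2$ for $z\ge e$, the $\mathbb P_j$-probability of an exit in these batches is
$$\mathbb E_0[Z'_j\mathbf 1\{Z'_j>e\}]\le\mathbb E_0(Z'_j-1)^2\le C\,\mathbb E_0\sum_{t\le\min\{4M,T\}}f_j(x_t)^2,$$
by (22). By (21), its average over $j$ is at most $C\mu$.

Now consider a batch $s\le\iota$ with $I_s\ge4$. By Lemma 3, an exit in this batch requires $\log Z_j$ to rise by at least $b_s-b_{s-1}\ge y$, where $y=c_3I_s/2$. Under $\mathbb P_j$ and given $\mathcal F_{t_{s-1}}$, its increments in the batch are independent Gaussians with nonnegative means. Their total mean is $q_j/2$ and their total variance is
$$q_j=\sigma^{-2}\sum_{t_{s-1}<t\le t_s}f_j(x_t)^2.$$
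If $q_j\le y$, Kolmogorov's maximal inequality bounds the probability of such a rise by $4q_j/y^2\le Cq_j/I_s$. If $q_j>y$, the bound $Cq_j/I_s$ is trivial.

If $j$ has not exited earlier, then $Z_j(t_{s-1})\le e^{1+c_3I_{s-1}}$. Also, (21) gives $N^{-1}\sum_jq_j\le C\mu t_s/M=C\mu I_se^{-I_{s-1}}$. Changing measure at $t_{s-1}$, the average probability of an exit in such a batch $s$ is at most
$$C\mu\,\mathbb E_0\big[\mathbf 1\{s\le\iota,\ I_s\ge4\}\,e^{-I_{s-1}/2}\big].$$
By Lemma 3, the sum over $s$ of the bracketed terms is bounded by a constant on every path. This proves (23).

**Step 2: The mixture is close to $\mathbb P_0$.** Let $\overline Z=N^{-1}\sum_j\overline Z_j$. Before stopping, every $Z_j$ is at most $e^{1+c_3L}$. Summing (22) and using (21),
$$\mathbb E_0(\overline Z-1)^2\le C\,LM\,e^{2c_3L}\frac{\epsilon^2}{N^2}\le C\mu Le^{-2c_3L}\le C\mu.$$
Let $V_j=\overline Z_j\mathbf 1\{j\text{ does not exit}\}$, so that $\mathbb E_0[\overline Z_j-V_j]=\mathbb P_j(j\text{ exits})$. By Cauchy–Schwarz and (23),
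$$\mathbb E_0\Big[\mathbf 1_E\frac1N\sum_jV_j\Big]\ge p-\sqrt{C\mu p}-C\mu\ge p/2,$$
provided that $c_2$ is small enough.

**Step 3: Regret.** The event $E$ belongs to $\mathcal F_{t_\iota}$. On $E$, the first $\lceil h\rceil$ queries are determined by time $t_\iota$. Keeping only their regret and changing measure at $t_\iota$, we obtain
$$\overline R\ge\mathbb E_0\Big[\mathbf 1_E\frac1N\sum_jV_j\sum_{t\le\lceil h\rceil}(\epsilon-f_j(x_t))\Big]\ge\lceil h\rceil\epsilon\Big(\frac p2-\frac{Cpe^{c_3L}}N\Big)\ge\frac{ph\epsilon}4.$$
Since $\eta\le1/2$, we have $\epsilon\ge c\sqrt p\,\epsilon(M)$, and the lemma follows. ∎

#### B.2.2 Completion of the Proof of Theorem 2

Suppose that $\overline R\le c_4\Phi$ for a sufficiently small constant $c_4$. We prove by induction on $i$ that
$$\mathbb P_0(t_i\ge\Lambda T_i)\le\tfrac12\Lambda^{-1/3}\qquad\text{for all }\Lambda\ge1.\tag{24}$$
For $i=B$ and $\Lambda=1$, this contradicts $t_B=T_B=T$ and proves the theorem.

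**The first batch.** Apply (A2) with a fixed $u$ so large that $N^{-1}\sum_j|h_j|\le1/2$. The first batch does not depend on $f$. Averaging over the functions $\Psi h_j/u$ therefore gives $\overline R\ge c\,\mathbb E_0t_1$. Since $T_1=\Phi$, Markov's inequality proves (24) for $i=1$.

**The induction step.** Assume (24) up to an index $i<B$. Let $I_s$ be the reference tower at $M_i$, and write $\tau_s=T_s/M_i$ and $r=r(i)$. Define
$$G=\big\{t_s<1000\,\Lambda\,2^{s-r+1}T_s\ \text{ for all }\max\{1,r-1\}\le s\le i\big\}.$$
The induction hypothesis gives
$$\mathbb P_0(G^c)\le\frac{\Lambda^{-1/3}}{20}\sum_{n\ge0}2^{-n/3}\le\frac14\Lambda^{-1/3}.$$

Let $M=12000\Lambda M_i$, and let $I'_s$ be the tower of $t_1,\dots,t_i$ at $M$. On $G$, every $s<r$ satisfies $t_s/M\le\tau_{r-1}/12<1/e$. Hence $I'_{r-1}\le1$ and $I'_r\le2e\tau_r/12\le I_r/2$.

For $s>r$, Lemma 3 gives $I_{s-1}\ge4(s-r)$. Inductively in $s$,
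$$I'_s\le\frac{2^{s-r+1}}{12}\tau_se^{I_{s-1}/2}=\frac{2^{s-r+1}}{12}e^{-I_{s-1}/2}I_s\le\frac{I_s}2.$$
Thus $\mathsf M(t_1,\dots,t_i)\le M$ on $G$.

Let $p=\mathbb P_0(G\cap\{t_{i+1}\ge\Lambda T_{i+1}\})$. By Lemma 9, (2) and (6),
$$c_4\Phi\ge c\,p^{3/2}\Lambda T_{i+1}\epsilon(M)\ge c\,p^{3/2}\Lambda^{1/2}\Phi.$$
For a small $c_4$ that does not depend on $i$, $B$ or $\Lambda$, this gives $p\le\frac14\Lambda^{-1/3}$. Adding $\mathbb P_0(G^c)$ proves (24) for $i+1$. ∎

### B.3 Proof of Corollary 1 (Explicit Rates)

Theorems 1 and 2 give $R^*(T,B)=\Theta(\Phi)$. Since $T=W^{1-\eta}M_{B-1}^\eta$,
$$\log(\Phi/\Phi_\infty)=\eta(1-\eta)(\chi_{B-1}-2).\tag{25}$$
In particular, $\Phi\ge c\Phi_\infty$. Let $B_0=\log_{1/\eta}(\log T/\log L)$.

**Part 1.** If $i_0<B$, then (6) and Lemma 4(3) imply $i_0\ge B_0-C$. In the stated range we therefore have $i_0=B$, so $T_i/L\le M_i\le e^4T_i/L$ for all $i$. Iterating (2) gives
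$$\frac T{DL}=\Theta\Big(\big(\Phi/(DL)\big)^{(1-\eta^B)/(1-\eta)}\Big).$$
The constants are uniform because $\sum_j\eta^j\le2$. Rearranging proves part 1.

**Bounds on $\chi_i$.** Set $L_1=L$ and $L_{j+1}=\max\{1,\log L_j\}$. For $j\le i$, consider the reference tower at $M=T_{i-j+1}/L_j$. It satisfies $I_{i-j+1}\ge L_j$ and $I_{s+1}\ge e^{I_s}$ for $s\ge i-j+1$, so $I_i\ge L$. Hence $M_i\ge T_{i-j+1}/L_j$, and (4) gives
$$\chi_i\le\eta\chi_{i-j}+2+\log L_j.\tag{26}$$

In the other direction, if $r(i)=i$, then (4) gives $\chi_i\ge\log L-3$. If $r(i)<i$, then Lemma 4(1) gives $\chi_i\ge\eta\chi_{i-2}$. Thus
$$\chi_i\ge\min\{\log L-3,\ \eta\chi_{i-2}\}\qquad(i\ge2).\tag{27}$$

By (6) and (26) with $j=1$, we have $\chi_i=\Theta(\log L)$ when $i=B_0+O(1)$. Iterating (27), and (26) with $j=2$, then yields for $i\ge B_0$
$$c\,\eta^{(i-B_0)/2}\log L\le\chi_i\le C\eta^{(i-B_0)/2}\log L+C\log\log L.\tag{28}$$

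**Part 2.** Necessity follows from (6) and (25). For sufficiency, (26) with $j=1$ gives $\chi_i=O(\log\log T)$ at $i=\lceil\log_{1/\eta}(\log T/\log\log T)\rceil$. A bounded number of applications with $j=2$ makes the implied constant as small as needed, because $\log\log L=o(\log\log T)$.

**Part 3.** Here $B-1-B_0=\log_{1/\eta}\log L+O(1)$. By (28), $\chi_{B-1}=\Theta(\sqrt{\log L})$, and we apply (25).

**Part 4.** By (6), (25) and (28), a bounded ratio $\Phi/\Phi_\infty$ requires
$$B\ge B_0+2\log_{1/\eta}\log L-O(1)=\log_{1/\eta}\log T+\log_{1/\eta}\log L-O(1).$$
Conversely, (28) gives $\chi_i=O(\log\log L)$ at $i=\lceil B_0+2\log_{1/\eta}\log L\rceil$. Let $j$ be the first index with $L_j=1$. Then $j=O(\log^*L)$, where $\log^*$ is the iterated logarithm. By (26), a further $O(j\log\log\log L)=o(\log\log L)$ batches reduce $\chi_i$ to at most $5$. Equation (25) completes the proof. ∎
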